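\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\dv}{\boldsymbol d}
\newcommand{\nv}{\boldsymbol n}
\newcommand{\gen}{\mathbf{GEN}}
\newcommand{\ind}{\mathbf{IND}}
\newcommand{\iid}{\mathbf{IID}}
\newcommand{\src}{\mathbf{SRC}}
\newcommand{\cld}{\mathbf{CLD}}
\newcommand{\cid}{\mathbf{CID}}
\newcommand{\idx}{\mathbf{IDX}}
\newcommand{\jsq}{\mathsf{JSQ}}
\newcommand{\sed}{\mathsf{SED}}
\newcommand{\sew}{\mathsf{SEW}}
\newcommand{\DP}[2]{\langle #1,#2\rangle}

\title{An Asymptotically Optimal Index Rule for I.I.D.\ Power-of-$d$ Dispatching to Heterogeneous Exponential Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

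\begin{document}
\maketitle

\begin{abstract}
A power-of-$d$ dispatcher queries $d$ servers and assigns the arriving job to one of them. When server speeds differ, the assignment is usually made by a heuristic. We determine the optimal assignment in the many-server limit, for Poisson arrivals, exponential job sizes unknown to the dispatcher, finitely many speed classes, any fixed $d\ge2$, and any load at which the system can be stabilized.

Under i.i.d.\ querying, a convex program bounds from below the mean response time of every assignment rule at every system size, even if the rule sees all queues and the entire past. A memoryless index rule attains this bound in the limit. Its index is the job's expected delay plus an explicit congestion charge.

For an arbitrary static symmetric querying rule, and for the joint choice of such a rule and an assignment rule, index rules of the same form are optimal among asymptotically independent policies. With two classes, a jointly optimal policy in this sense randomizes the class of at most one of its $d$ probes. For a fixed querying rule the independence restriction cannot be dropped in general: we give an example in which breaking a tie periodically in time beats every asymptotically independent policy.
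\end{abstract}

\section{Introduction}

The dispatcher of a large server farm cannot afford to inspect every queue, so it commonly queries $d$ servers at random and assigns the job to one of them. With identical servers, the natural choice is the shortest queried queue. With servers of different speeds the choice is far less clear. \textsf{Join the Shortest Queue} ($\jsq$) ignores the speeds. \textsf{Shortest Expected Delay} ($\sed$) is best for the arriving job, but it ignores the jobs that come later.

Abdul Jaleel, Doroudi, Gardner, and Wickeham~\cite{source} frame this problem by splitting a dispatching policy into a \emph{querying rule} and an \emph{assignment rule}. Their richest assignment family, $\cld$, uses the classes and queue lengths of the queried servers. They identify two obstacles to optimizing over it: the family is infinite dimensional, and mean response time is unknown for most of its members. They therefore optimize over the smaller family $\cid$, which sees only classes and idleness. They do so with a local solver, assuming asymptotic independence, and then pair the resulting querying rules with heuristic length-aware assignment.

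This paper solves the problem over $\cld$ in the many-server limit, in the same model: Poisson arrivals, exponential job sizes, finitely many classes, and static symmetric querying. Both $d\ge2$ and the load stay fixed. The key idea is to optimize over queue length distributions instead of rules. If all $d$ queried servers lie in some set, the job must go to that set. This observation gives a family of inequalities on the queue length distributions, and we show that the best distribution satisfying them can be attained.

The rule that attains it gives each class-$i$ server holding $n$ jobs an index $w_{i,n}$ and assigns the job to the queried server of least index. The index satisfies
\[
w_{i,n}=\frac{n+1}{\mu_i}+\frac1{\mu_i}\int_{w_{i,0}}^{w_{i,n+1}}\beta_i(t)\,dt .
\]
Here $\mu_i$ is the server's speed, and $\beta_i(t)$ is the rate at which the server appears in a query whose other members all have index above $t$. The first term is the $\sed$ index. The second charges the job for making the server less useful to later arrivals.

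The sense in which this rule is optimal depends on the querying rule. For every static symmetric querying rule that can be stabilized, it is optimal among asymptotically independent policies, which is the setting of~\cite{source} (Theorem~\ref{thm:main}). For the index rule itself, asymptotic independence is proved (Theorem~\ref{thm:analysis}). When the probes are i.i.d., as under uniform or speed-proportional querying, the rule is asymptotically optimal among \emph{all} size-blind assignment rules (Theorem~\ref{thm:convex}). In that case, knowledge of the unqueried queues and of the past is worth nothing in the limit. For other querying rules this stronger statement can fail (Theorem~\ref{thm:periodic}).

The same index governs the querying decision. A policy that is jointly optimal among asymptotically independent ones queries only those class mixes that minimize the expected least index. With two classes, it follows that at most one probe has a random class (Proposition~\ref{prop:query}). This is the $\cld$ analogue, for every $d$, of a pattern observed numerically in~\cite{source} for $\cid$ and $d=2$.

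\section{Literature review}

The mean-field analysis of power-of-$d$ dispatching began with identical servers~\cite{mitz,vdk}. For heterogeneous servers, the work closest to ours analyzes particular rules. Mukhopadhyay, Karthik, and Mazumdar~\cite{mkm} prove asymptotic independence for two length-aware rules when a fixed number of servers of each class is queried. Zhao, Mukherjee, and Wu~\cite{zmw} do so for $\jsq$ under compatibility constraints. Theorem~\ref{thm:analysis} extends results of this kind to general index rules, using the monotonicity that already underlies~\cite{vdk}.

Optimization has so far been carried out within restricted families: single-class queries with $\jsq$~\cite{mm}, two-class families with a few probabilistic parameters~\cite{gardner}, and $\cid$~\cite{source}. Optimality among all policies is known in conventional heavy traffic~\cite{chenye,hlm}, and there are many-server optimality results for dispatchers that may use every server~\cite{bm,bmt}. To our knowledge, no optimal assignment rule was known for heterogeneous servers with both $d$ and the load fixed.

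Our method follows the achievable region approach of Coffman and Mitrani~\cite{cm}. The inequalities we use, and the separation argument in Lemma~\ref{lem:priority}, are adapted from Border's characterization of reduced-form auctions~\cite{border}. The stability condition is that of Foss and Chernova~\cite{fc}. Deriving an index from a relaxation is familiar from restless bandits~\cite{ww,whittle}, where a single linear constraint is relaxed. Here there are infinitely many constraints, and they are nonlinear and possibly nonconvex.

Three further ideas have antecedents. Our upper bound on the index has the form of Krishnan's one-step policy improvement index~\cite{krishnan}. Hellemans and Van Houdt~\cite{hvh} use convexity in the number of probes, for identical servers, much as we do in Proposition~\ref{prop:query}. The example in Theorem~\ref{thm:periodic} is guided by the frequency test of periodic control~\cite{bfg}.

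\section{Model and framework}

\subsection{Preliminaries}

There are $k$ servers in $s$ classes. Class $i$ has $q_ik$ servers, where the fractions $q_i>0$ are fixed and $k$ ranges over values that make these numbers integers. Service at a class-$i$ server is exponential with rate $\mu_i$, where $\mu_1>\dots>\mu_s$. Scheduling is work-conserving and size-blind. We write $c_i\equiv q_i\mu_i$ and do not normalize $\sum_ic_i$. Jobs arrive as a Poisson process of rate $\lambda k>0$, and the system starts empty.

A class-$i$ server holding $n$ jobs has \emph{type} $(i,n)$. A \emph{profile} is an array $x$ with $1=x_{i,0}\ge x_{i,1}\ge\dots\ge0$ for each $i$. Profiles form a compact set under coordinatewise convergence. We put
\[
\pi_{i,n}\equiv x_{i,n}-x_{i,n+1},\qquad N(x)\equiv\sum_iq_i\sum_{n\ge1}x_{i,n}.
\]
For $\nv\in\{0,1,\dots,\infty\}^s$, let $x_{\nv}\equiv(x_{1,n_1},\dots,x_{s,n_s})$, with the conventions $x_{i,\infty}=0$ and $\infty+1=\infty$.

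Let $X_{i,n}(\tau)$ be the fraction of class-$i$ servers holding at least $n$ jobs at time $\tau$. We define
\[
\E[T]\equiv\frac1\lambda\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\E[N(X(u))]\,du .
\]
By Little's law, this is the mean response time whenever the system has a steady state. A \emph{steady-state law} is a weak limit of the time-averaged law of $X$ along a sequence of horizons attaining the $\liminf$.

\begin{definition}
A sequence of policies, one for each $k$, is \emph{asymptotically independent} if it has steady-state laws that converge to a point mass as $k\to\infty$.
\end{definition}

For stationary systems whose servers are exchangeable within each class, this is the usual notion.

\subsection{Querying rules}

Fix $d\ge2$. A \emph{mix} is a vector $\dv$ of $s$ nonnegative integers with sum $d$. A querying rule is a distribution $p$ on mixes, and $\gen$ is the family of all such rules. Each job independently draws a mix from $p$ and sends $d_i$ probes to class $i$. Each probe picks a server of its class uniformly and independently, so repeats are allowed. Class $i$ is \emph{queried} if $d_i>0$ for some mix with $p(\dv)>0$.

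The rule enters our analysis through the polynomial
\[
P(z)=P_p(z)\equiv\sum_{\dv}p(\dv)\prod_iz_i^{d_i},\qquad z\in[0,1]^s .
\]
This is the probability that all probes land in a set containing a fraction $z_i$ of each class $i$.

\begin{definition}
A querying rule is \emph{convex} if $P$ is convex on $[0,1]^s$. It is \emph{stabilizable} if
\[
\bar\rho\equiv\max_{\emptyset\ne A\subseteq\{1,\dots,s\}}\frac{\lambda P(\mathbf 1_A)}{\sum_{i\in A}c_i}<1 .
\]
\end{definition}

We use the family names of~\cite{source}. In $\ind$ the classes of the $d$ probes are independent. In $\iid$ they are also identically distributed, so $P(z)=(\sum_i\widetilde p_iz_i)^d$. In $\src$ all probes go to one random class, so $P(z)=\sum_i\widehat p_iz_i^d$. Every rule in $\iid$ or $\src$ is convex. The $\iid$ rule with $\widetilde p_i\propto c_i$ is stabilizable whenever $\lambda<\sum_ic_i$.

\subsection{Assignment rules}

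An \emph{assignment rule} immediately sends each job to one of its queried servers, called the \emph{winner}. It may use the time, the history of the whole system, and randomization, but not job sizes or future events. The family $\cld$ consists of the rules whose choice, possibly random, depends only on the queried types.

\begin{definition}
A \emph{priority rule} is a distribution on those total orders of the types in which $(i,n)$ always precedes $(i,n+1)$. Each job draws a fresh order and goes to a queried server whose type comes first, chosen uniformly if there are several.

An \emph{index} is an array $w_{i,n}\ge0$ whose increments $w_{i,n+1}-w_{i,n}$ lie between two positive constants. An \emph{index rule} is a priority rule whose orders all sort the types by increasing $w$, so that randomness only breaks ties. The family of index rules is denoted by $\idx\subseteq\cld$.
\end{definition}

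Let $x$ be a profile with $N(x)<\infty$. A \emph{query drawn from $x$} has its mix drawn from $p$, and each of its class-$i$ probes independently has type $(i,n)$ with probability $\pi_{i,n}$. We write $\E_x$ for expectation over such a query. Given a $\cld$ rule, let $f_{i,n}(x)$ be $\lambda$ times the probability that the winner has type $(i,n)$, and let $F_{i,n}\equiv\sum_{m\ge n}f_{i,m}$.

We call $x$ an \emph{equilibrium} of the rule if $N(x)<\infty$ and, for all $i$ and $n\ge0$,
\begin{equation}\label{eq:balance}
c_i\pi_{i,n+1}=f_{i,n}(x),\qquad\text{or equivalently}\qquad c_ix_{i,n+1}=F_{i,n}(x).
\end{equation}
In an equilibrium, $\pi_{i,n}=0$ forces $\pi_{i,n+1}=0$. Hence
\begin{equation}\label{eq:nogap}
x_{i,n}>0\ \Longrightarrow\ \pi_{i,n}>0,\qquad\text{and in particular } x_{i,1}<1 .
\end{equation}

We end with two identities. Let $w\ge0$ be nondecreasing in $n$, with bounded increments $\Delta_{i,n}\equiv w_{i,n}-w_{i,n-1}$, where $w_{i,-1}\equiv0$. Put
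\[
n_i(t)\equiv\inf\{n: w_{i,n}>t\},\qquad x[t]\equiv x_{\nv(t)},\qquad g_{\nv}(x)\equiv\sum_ic_ix_{i,n_i+1}-\lambda P(x_{\nv}).
\]
The least value of $w$ in a query, written $\min w$, exceeds $t$ with probability $P(x[t])$. Also, $n_i(t)=n$ exactly on $[w_{i,n-1},w_{i,n})$ for $t\ge0$. Therefore
\begin{align}
G_w(x)\equiv\int_0^\infty g_{\nv(t)}(x)\,dt&=\sum_{i,n}c_i\Delta_{i,n}x_{i,n+1}-\lambda\E_x[\min w],\label{eq:G}\\
\sum_{i,n}\Delta_{i,n}F_{i,n}(x)&=\lambda\E_x[w(\text{winner})].\label{eq:winner}
\end{align}
At an equilibrium $x$ of any $\cld$ rule, these combine to give
\begin{equation}\label{eq:regret}
G_w(x)=\lambda\E_x[w(\text{winner})-\min w].
\end{equation}

\section{Analysis of $\DP{\gen}{\idx}$}

In this section we prove that index rules are stable and find their limiting mean response time.

\subsection{Stability}

Since $\prod_iz_i^{d_i}\le\min\{z_i:d_i>0\}$, we have $P(z)\le\int_0^1P(\mathbf 1_{\{i:z_i>u\}})\,du$. It follows that
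\begin{equation}\label{eq:linear}
\lambda P(z)\le\bar\rho\sum_ic_iz_i\qquad(z\in[0,1]^s).
\end{equation}

\begin{lemma}\label{lem:stable}
Let $p$ be stabilizable and let $w$ be an index. Suppose every job goes to a queried server of least index, with tie-breaking probabilities that are constant or periodic in time. Then each system has a unique stationary (respectively, periodic) regime. There is an $\eta>0$ such that the time-averaged mean of $M(X)$, where $M(x)\equiv\sum_{i,n}c_i\pi_{i,n}e^{\eta w_{i,n}}$, is bounded uniformly in $k$.
\end{lemma}

\begin{proof}
Give a server of type $(i,n)$ the weight $k^{-1}\sum_{m<n}e^{\eta w_{i,m}}$. By~\eqref{eq:linear}, arrivals increase the total weight at rate
\[
\lambda\int_{-\infty}^\infty\eta e^{\eta t}P(X[t])\,dt\le\bar\rho M(X).
\]
If $C$ bounds the increments of $w$, departures decrease it at rate at least $e^{-\eta C}(M(X)-\sum_ic_ie^{\eta w_{i,0}})$. Choose $\eta$ with $e^{-\eta C}>\bar\rho$. The weight is nonnegative and starts at zero, so integrating its drift bounds all time averages of $\E[M(X)]$. The time-averaged laws of the queue lengths are thus tight, and a stationary or periodic regime exists. It is unique because the empty state can be reached from every state.
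\end{proof}

\subsection{Mean response time analysis}

\begin{theorem}\label{thm:analysis}
Under a stabilizable querying rule, every index rule has a unique equilibrium $x$. As $k\to\infty$, the stationary profile converges to $x$ in probability, and $\E[T]\to N(x)/\lambda$.
\end{theorem}

The proof rests on two lemmas about the drift of $q_iX_{i,n}$. For $n\ge1$ and every $k$, this drift is $b_{i,n}(X)$, where
\[
b_{i,n}(x)\equiv f_{i,n-1}(x)-c_i(x_{i,n}-x_{i,n+1}).
\]
When $N(x)<\infty$, we have $\sum_{i,n\ge1}|b_{i,n}(x)|\le\lambda+\sum_ic_i$ and
\begin{equation}\label{eq:mass}
\sum_{i,\,n\ge1}b_{i,n}(x)=\lambda-\sum_ic_ix_{i,1}.
\end{equation}

\begin{lemma}\label{lem:mono}
If $x\le y$, $N(y)<\infty$, and $x_{i,n}=y_{i,n}$, then $b_{i,n}(y)-b_{i,n}(x)\ge c_i(y_{i,n+1}-x_{i,n+1})$.
\end{lemma}

\begin{proof}
Draw queries from $x$ and $y$ with the same mix, the same order, and the same quantile for each probe. Every probe finds at least as many jobs under $y$ as under $x$. A probe of type $(i,n-1)$ under $x$ keeps that type under $y$, because $x_{i,n}=y_{i,n}$. So if this type wins under $x$, it wins under $y$. Thus $f_{i,n-1}(x)\le f_{i,n-1}(y)$.
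\end{proof}

\begin{lemma}\label{lem:unique}
Call a random profile $Y$ \emph{balanced} if $N(Y)<\infty$ almost surely and $\E[b_{i,n}(Y)\mid Y_{i,n}]=0$ for all $i$ and $n\ge1$. Any two independent balanced profiles are equal almost surely.
\end{lemma}

\begin{proof}
Let $Y,Y'$ be independent and balanced. Let $Z$ be their coordinatewise maximum, and let $I_{i,n}$ be the indicator of $Y_{i,n}>Y'_{i,n}$. Apply Lemma~\ref{lem:mono} to $(Y,Z)$ if $I_{i,n}=1$ and to $(Y',Z)$ otherwise. This gives
\[
b_{i,n}(Z)-b_{i,n}(Y')\ge I_{i,n}\bigl(b_{i,n}(Y)-b_{i,n}(Y')\bigr)+(1-I_{i,n})\,c_i(Y_{i,n+1}-Y'_{i,n+1})^+ .
\]
The first term on the right has mean zero, as is seen by conditioning on $(Y_{i,n},Y'_{i,n})$. By~\eqref{eq:mass}, the left side sums to $-\sum_ic_i(Y_{i,1}-Y'_{i,1})^+$. Since $I_{i,0}=0$, we obtain
\[
\sum_{i,\,n\ge0}c_i\,\E\bigl[(1-I_{i,n})(Y_{i,n+1}-Y'_{i,n+1})^+\bigr]\le0 .
\]
Induction on $n$ gives $Y\le Y'$ almost surely, and symmetry gives equality.
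\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analysis}]
Let $Y$ be a subsequential weak limit of the stationary profiles. By Lemma~\ref{lem:stable}, $N(Y)<\infty$ almost surely. The coordinate $X_{i,n}$ makes jumps of size $O(1/k)$ at rate $O(k)$, so stationarity gives $\E[\varphi'(X_{i,n})b_{i,n}(X)]=O(1/k)$ for every polynomial $\varphi$. Only finitely many types have index at most $w_{i,n-1}$, so $b_{i,n}$ is a polynomial in finitely many coordinates. Passing to the limit shows that $Y$ is balanced.

Applied to two independent copies of $Y$, Lemma~\ref{lem:unique} shows that $Y$ is deterministic, and hence an equilibrium. Every equilibrium is balanced, so the same lemma gives uniqueness. The moment bound of Lemma~\ref{lem:stable} gives convergence of the means.
\end{proof}

\begin{remark}
The proof also covers ties broken uniformly among the probes: give each probe the same random tie-breaking label in both queries of Lemma~\ref{lem:mono}. It therefore applies to $\jsq$, $\sed$, $\sew$, and the tie-breaking variants that are simulated in~\cite{source}.
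\end{remark}

\section{Finding optimal dispatching under $\cld$ assignment}

We now formulate an optimization problem in which the assignment rule does not appear.

\begin{tcolorbox}
\textbf{Optimization problem for a set $\Pi\subseteq\gen$ of querying rules}

Over querying rules $p\in\Pi$ and profiles $x$, solve
\begin{align*}
T^*(\Pi)\equiv\min\quad&N(x)/\lambda\\
\text{s.t.}\quad&\sum_ic_ix_{i,n_i+1}\ge\lambda P_p(x_{1,n_1},\dots,x_{s,n_s})\qquad(\forall\,\nv\in\{0,1,\dots,\infty\}^s).
\end{align*}
\end{tcolorbox}

The constraints read $g_{\nv}(x)\ge0$. We write $T^*(p)$ for $T^*(\{p\})$.

\subsection{Finding optimal assignment rules}

\begin{theorem}\label{thm:main}
Let $\Pi$ be a closed convex set of querying rules that contains a stabilizable rule. Then $T^*(\Pi)$ is finite and attained, and the following hold for every minimizer $(p,x)$.
\begin{enumerate}
\item Every asymptotically independent sequence of policies with querying rules in $\Pi$ satisfies $\liminf_k\E[T]\ge T^*(\Pi)$.
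\item The rule $p$ is stabilizable, and $x$ is the equilibrium of an index rule. The resulting policy is asymptotically independent, and $\E[T]\to T^*(\Pi)$.
\item The index $w$ of this rule satisfies
\begin{equation}\label{eq:index}
\mu_iw_{i,n}=n+1+\int_{w_{i,0}}^{w_{i,n+1}}\beta_i(t)\,dt,\qquad\beta_i(t)\equiv\frac{\lambda}{q_i}\,\partial_iP(x[t]).
\end{equation}
\item With $\rho_i\equiv x_{i,1}$, we have $1/\mu_i\le\Delta_{i,n}\le1/(\mu_i(1-\rho_i))$ for all $n\ge0$. Moreover, $\mu_iw_{i,n}-(n+1)$ has a finite limit as $n\to\infty$.
\item The rule $p$ minimizes $\sum_{\dv}p'(\dv)\Psi(\dv)$ over $p'\in\Pi$, where $\Psi(\dv)\equiv\int_0^\infty\prod_ix_i[t]^{d_i}\,dt$ is the expected least index in a query with mix $\dv$.
\end{enumerate}
\end{theorem}

Taking $\Pi=\{p\}$ optimizes the assignment for a given querying rule. Taking $\Pi=\gen$, with $\lambda<\sum_ic_i$, optimizes both rules jointly. Item 4 says that for long queues the optimal index is asymptotically that of $\sed$ plus one offset per class.

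We prove the theorem through three lemmas. The first shows that the constraints are necessary.

\begin{lemma}\label{lem:necessary}
Fix $k$, a querying rule, and any assignment rule with $\E[T]<\infty$. If $X$ has a steady-state law, then $\E[N(X)]\le\lambda\E[T]$ and $\E[g_{\nv}(X)]\ge0$ for every $\nv$.
\end{lemma}

\begin{proof}
The first claim holds because $N$ is nonnegative and lower semicontinuous. For the second, give a server of type $(i,m)$ the weight $(m-n_i)^+$, and let $W(\tau)$ be the total weight. Departures decrease $W$ at rate $k\sum_ic_iX_{i,n_i+1}$. An arrival must increase $W$ if every queried class-$i$ server holds at least $n_i$ jobs. Thus arrivals increase $W$ at rate at least $\lambda kP(X_{\nv})$, and
\[
k\int_0^\tau\E[g_{\nv}(X(u))]\,du\ge-\E[W(\tau)]\ge-h(\tau),
\]
where $h(\tau)$ is the expected number of jobs in the system. Since $h(0)=0$ and $h'\le\lambda k$, we have $h(\tau)^2\le2\lambda k\int_0^\tau h$. This is $O(\tau)$ along the horizons that define the steady-state law. Divide by $\tau$ and pass to the limit.
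\end{proof}

The second lemma shows that a minimizer can be implemented.

\begin{lemma}\label{lem:priority}
If $(p,x)$ is a minimizer with $N(x)<\infty$, then $x$ is an equilibrium of a priority rule, and $p$ is stabilizable.
\end{lemma}

\begin{proof}
We first find a priority rule with
\begin{equation}\label{eq:super}
F_{i,n}(x)\le c_ix_{i,n+1}\qquad\text{for all }(i,n).
\end{equation}
The admissible orders form a compact set in the topology of pairwise comparisons. So the priority rules form a compact convex set, on which each $F_{i,n}(x)$ is affine and continuous. By compactness, it suffices to satisfy finitely many of the inequalities~\eqref{eq:super}. By separation, it then suffices to find, for each finitely supported array $\Delta\ge0$, one order with
\[
\sum_{i,n}\Delta_{i,n}\bigl(F_{i,n}(x)-c_ix_{i,n+1}\bigr)\le0 .
\]
Let $w_{i,n}=\sum_{m\le n}\Delta_{i,m}$, and sort the types by $w$, then by $n$, then by $i$. By~\eqref{eq:G} and~\eqref{eq:winner}, the sum equals $-G_w(x)$. This is nonpositive because $x$ is feasible.

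Now define a profile $x'\le x$ by $x'_{i,n+1}=F_{i,n}(x)/c_i$. If every class-$i$ probe finds at least $n_i$ jobs, then so does the winner. Hence
\[
\sum_ic_ix'_{i,n_i+1}\ge\lambda P(x_{\nv})\ge\lambda P(x'_{\nv}),
\]
so $x'$ is feasible. Optimality forces $x'=x$, which is~\eqref{eq:balance}.

Finally, take $n_i=0$ on a nonempty set $A$ and $n_i=\infty$ elsewhere. With~\eqref{eq:nogap}, the constraint gives $\lambda P(\mathbf 1_A)\le\sum_{i\in A}c_ix_{i,1}<\sum_{i\in A}c_i$.
\end{proof}

The third lemma produces multipliers for truncated problems and bounds them uniformly. Let $\mathcal N_L$ be the set $\{0,\dots,L-1,\infty\}^s$ without the point $(\infty,\dots,\infty)$.

We use the Fritz John theorem in the following form~\cite[Theorem~6.1.1]{clarke}. Suppose $z$ locally minimizes a $C^1$ function $\phi$ over a closed convex subset of Euclidean space, subject to finitely many $C^1$ constraints $g_j\ge0$. Then there are $\nu_0,\nu_j\ge0$, not all zero, such that $\nu_jg_j(z)=0$ and $\nabla(\nu_0\phi-\sum_j\nu_jg_j)(z)\cdot(z'-z)\ge0$ for every $z'$ in the convex set.

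\begin{lemma}\label{lem:mult}
Let $(p,x)$ be a minimizer with $N(x)<\infty$. For all large $L$ there are $p^L\in\Pi$ and a profile $x^L$, vanishing above level $L$, that satisfy the constraints in $\mathcal N_L$. There are also weights $\nu^L_{\nv}\ge0$ on $\mathcal N_L$, positive only where the constraint is tight. With $\Delta^L_{i,m}\equiv\sum_{\nv:n_i=m}\nu^L_{\nv}$, they have the following properties.
\begin{enumerate}
\item As $L\to\infty$, $p^L\to p$, and $x^L\to x$ in $\ell^1$.
\item For $1\le m\le L$, with $\gamma^L_{i,m}\equiv1+(x^L_{i,m}-x_{i,m})/2$,
\begin{equation}\label{eq:FJ}
c_i\Delta^L_{i,m-1}=q_i\gamma^L_{i,m}+\lambda\sum_{\nv:n_i=m}\nu^L_{\nv}\,\partial_iP_{p^L}(x^L_{\nv}).
\end{equation}
\item For each $p'\in\Pi$, $\sum_{\nv}\nu^L_{\nv}P_{p'}(x^L_{\nv})\ge\sum_{\nv}\nu^L_{\nv}P_{p^L}(x^L_{\nv})-o(1)$.
\item The numbers $\Delta^L_{i,m}$ are bounded uniformly in $L$, $i$, and $m$.
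\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The truncated problem.} Consider $p'\in\Pi$ and profiles $y$ vanishing above level $L$, subject to the constraints in $\mathcal N_L$. Let $(p^L,x^L)$ minimize
\[
N(y)+\frac14\sum_i\sum_{m=1}^Lq_i(y_{i,m}-x_{i,m})^2+|p'-p|^2 .
\]
The truncation of $x$ is feasible with $p$, so the minimum is at most $N(x)$. Any limit point of $(p^L,x^L)$ is feasible for the full problem. By Fatou's lemma its penalty terms vanish, so it equals $(p,x)$. Since $N(x^L)\le N(x)$, the convergence holds in $\ell^1$. This proves item 1.

\smallskip\noindent\textbf{Multipliers.} For large $L$ we have $x^L_{i,1}<1$, by~\eqref{eq:nogap}. We claim that $(p^L,x^L)$ remains a local minimizer when the conditions $1\ge y_{i,1}\ge\dots\ge y_{i,L}\ge0$ are dropped.

Let $(p',y)$ be a nearby point satisfying the constraints in $\mathcal N_L$, so that $y_{i,m}<1$ for $m\ge1$. The constraints with a single finite coordinate give $y\ge0$, by induction on the level. Put $y'_{i,m}=\min_{1\le l\le m}y_{i,l}$. Given $\nv\in\mathcal N_L$, replace each finite $n_i$ by some $n'_i\le n_i$ with $y_{i,n'_i+1}=y'_{i,n_i+1}$. Then $y_{i,n'_i}\ge y'_{i,n_i}$, so $g_{\nv}(y')\ge g_{\nv'}(y)\ge0$. Thus $y'\le y$ is a feasible profile. The objective is increasing in each coordinate on $[0,1]$, which proves the claim.

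The Fritz John theorem now gives~\eqref{eq:FJ}, with a factor $\nu_0$ in front of $q_i\gamma^L_{i,m}$. Note that $\Delta^L_{i,L}=0$. If $\nu_0=0$, downward induction on $m$ makes every multiplier zero, which is impossible. So we may take $\nu_0=1$, proving item 2. The condition in the variable $p'$ gives item 3, since $p^L\to p$.

\smallskip\noindent\textbf{The uniform bound.} Suppose $\nu^L_{\nv}>0$ and $1\le n_i=m<\infty$. The constraint at $\nv$ is tight, and the one with $n_i$ lowered by one holds. Subtract them and use the convexity of $P_{p^L}$ in its $i$th coordinate:
\[
c_i\pi^L_{i,m}\ge\lambda\pi^L_{i,m-1}\,\partial_iP_{p^L}(x^L_{\nv}).
\]
Multiplying~\eqref{eq:FJ} by $\pi^L_{i,m-1}/c_i$ therefore gives
\[
\pi^L_{i,m-1}\Delta^L_{i,m-1}\le\frac{3}{2\mu_i}\pi^L_{i,m-1}+\pi^L_{i,m}\Delta^L_{i,m}.
\]
Summing over levels yields $\pi^L_{i,m}\Delta^L_{i,m}\le3/(2\mu_i)$.

Choose $\delta\in(0,1)$ with $\lambda d\delta^{d-1}\le\min_ic_i/2$, and let $\mathcal F$ be the finite set of types $(j,l)$ with $x_{j,l}\ge\delta$. By~\eqref{eq:nogap}, $\pi_{j,l}>0$ on $\mathcal F$. Hence $\sum_{\mathcal F}\Delta^L_{j,l}\le K$ for a constant $K$ and all large $L$. For large $L$ we also have $x^L_{j,l}<\delta$ off $\mathcal F$.

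The vectors $\nv$ with some $(j,n_j)\in\mathcal F$ have total weight at most $K$, and $\partial_iP\le d$ everywhere. For all other $\nv$, $\lambda\partial_iP_{p^L}(x^L_{\nv})\le c_i/2$. So~\eqref{eq:FJ} gives
\[
c_i\Delta^L_{i,m-1}\le\tfrac32q_i+\lambda dK+\tfrac12c_i\Delta^L_{i,m}.
\]
Downward induction from $\Delta^L_{i,L}=0$ proves item 4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a stabilizable rule, the profile $x_{i,n}=\bar\rho^{\,n}$ is feasible by~\eqref{eq:linear}. The feasible set is compact and $N$ is lower semicontinuous, so the minimum is finite and attained.

\smallskip\noindent\textbf{Item 1.} We may assume that the $\liminf$ is finite. Pass to a subsequence that attains it and along which the querying rules converge. By Lemma~\ref{lem:necessary}, the limiting querying rule and the limiting profile $y$ are feasible, and $N(y)\le\lambda\liminf_k\E[T]$.

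\smallskip\noindent\textbf{Item 2.} Use Lemma~\ref{lem:mult}, and pass to a subsequence along which $\Delta^L\to\Delta$ coordinatewise. The limit is bounded, and $\Delta_{i,n}\ge1/\mu_i$ by~\eqref{eq:FJ}. Let $w^L$ and $w$ be the partial sums of $\Delta^L$ and $\Delta$. Then $w$ is an index.

Consider a query with types $(i_1,m_1),\dots,(i_d,m_d)$. The vectors $\nv$ with $n_{i_l}\le m_l$ have total weight $w^L_{i_l,m_l}$. So those satisfying this for every $l$ have total weight at most $\min_lw^L_{i_l,m_l}$. Taking expectations gives, for every querying rule $p'$ and every profile $y$ vanishing above level $L$,
\begin{equation}\label{eq:H}
H^L(p',y)\equiv\E_{p',y}[\min w^L]-\sum_{\nv}\nu^L_{\nv}P_{p'}(y_{\nv})\ge0 .
\end{equation}
At $(p^L,x^L)$, tightness gives $\lambda\sum_{\nv}\nu^L_{\nv}P_{p^L}(x^L_{\nv})=\sum_{i,n}c_i\Delta^L_{i,n}x^L_{i,n+1}$. By~\eqref{eq:G}, $\lambda H^L(p^L,x^L)=-G_{w^L}(x^L)$. This is nonpositive, because the only nontrivial constraints in $G_{w^L}$ belong to $\mathcal N_L$. Hence
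\begin{equation}\label{eq:Hzero}
H^L(p^L,x^L)=0=G_{w^L}(x^L).
\end{equation}

The increments $\Delta^L$ are uniformly bounded and $x^L\to x$ in $\ell^1$, so we may pass to the limit in~\eqref{eq:G}. This gives $G_w(x)=0$. By~\eqref{eq:regret}, the priority rule of Lemma~\ref{lem:priority} almost surely picks a server of least index from a query drawn from $x$. Re-sort each of its orders by $w$, using the old order to break ties. This does not change $f(x)$, so $x$ is an equilibrium of an index rule. Lemma~\ref{lem:priority} and Theorem~\ref{thm:analysis} give the rest of item 2.

\smallskip\noindent\textbf{Item 3.} We first show that $\pi_{i,n}>0$ for every queried class $i$ and every $n$. Otherwise, by~\eqref{eq:nogap}, some mix of positive probability contains a class whose queue length is bounded under $x$. Let every probe to such a class find that class's longest possible queue, and let every other probe find a type of larger index than all of these. This query has positive probability, and its winner already has its class's longest possible queue. That contradicts~\eqref{eq:balance}.

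Fix a queried class $i$ and $m\ge1$. For large $L$, both $\pi^L_{i,m-1}$ and $\pi^L_{i,m}$ are positive, so $x^L_{i,m}$ can move in either direction within the set of profiles. By~\eqref{eq:H} and~\eqref{eq:Hzero}, the derivative of $H^L$ in this coordinate vanishes:
\[
\sum_{\nv:n_i=m}\nu^L_{\nv}\,\partial_iP_{p^L}(x^L_{\nv})=\int_{w^L_{i,m-1}}^{w^L_{i,m}}\partial_iP_{p^L}(x^L_{\nv^L(t)})\,dt ,
\]
where $\nv^L(t)$ is defined from $w^L$. Unless $t$ is a value of $w$, we have $\nv^L(t)=\nv(t)$ for large $L$. Substituting into~\eqref{eq:FJ} and using bounded convergence gives
\begin{equation}\label{eq:incr}
\mu_i\Delta_{i,m-1}=1+\int_{w_{i,m-1}}^{w_{i,m}}\beta_i(t)\,dt .
\end{equation}
If class $i$ is not queried, then $\beta_i=0$ and $\partial_iP_{p^L}\to0$ uniformly, so~\eqref{eq:incr} follows directly from~\eqref{eq:FJ}. Summing~\eqref{eq:incr} over $1\le m\le n+1$ gives~\eqref{eq:index}.

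\smallskip\noindent\textbf{Item 4.} Only queried classes need attention. Put $r_n=\pi_{i,n+1}/\pi_{i,n}$. A probe of type $(i,n)$ wins if all other probes have index above $w_{i,n}$, and it can win only if they all have index above $w_{i,n-1}$. By~\eqref{eq:balance},
\[
\beta_i(w_{i,n})\le\mu_ir_n\le\beta_i(w_{i,n-1}).
\]
So $r_n$ is nonincreasing. Since $\beta_i$ is nonincreasing, \eqref{eq:incr} gives $\Delta_{i,n}\le1/\mu_i+r_n\Delta_{i,n+1}$. Iterate this, using that $\Delta$ is bounded and $\pi_{i,n}\to0$:
\[
\mu_i\Delta_{i,n}\le1+r_n+r_nr_{n+1}+\cdots\le1+r_0+r_0r_1+\cdots=\frac1{1-\rho_i}.
\]
Also, $\beta_i(t)\le(\lambda d/q_i)\sum_jx_j[t]$ because $d\ge2$, and $\int_0^\infty x_j[t]\,dt=\sum_n\Delta_{j,n}x_{j,n}<\infty$. Thus $\beta_i$ is integrable, and~\eqref{eq:index} gives the limit.

\smallskip\noindent\textbf{Item 5.} By~\eqref{eq:H}, item 3 of Lemma~\ref{lem:mult}, and~\eqref{eq:Hzero},
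\[
\E_{p',x^L}[\min w^L]\ge\E_{p^L,x^L}[\min w^L]-o(1).
\]
Let $L\to\infty$.
\end{proof}

\subsection{Finding optimal querying rules}

The family $\gen$ allows $\binom{s+d-1}{d}$ mixes, but few of them are needed.

\begin{proposition}\label{prop:query}
Let $\lambda<\sum_ic_i$ and $\Pi=\gen$.
\begin{enumerate}
\item If $s=2$, the querying rule of every minimizer is supported on at most two adjacent mixes, $(m,d-m)$ and $(m+1,d-m-1)$. In particular, it belongs to $\ind$.
\item For any $s$, some minimizer uses at most $2^{s-1}$ mixes, whatever the value of $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
For item 1, we may assume that both classes are queried. Then $t\mapsto x_i[t]$ is a positive step function that jumps exactly at the points $w_{i,n}$. The two step functions differ, because $w_{i,n}\sim n/\mu_i$ and $\mu_1\ne\mu_2$. Hence $m\mapsto\int_0^\infty x_1[t]^mx_2[t]^{d-m}\,dt$ is strictly convex on $[0,d]$. It has at most two integer minimizers, and they are adjacent. By item 5 of Theorem~\ref{thm:main}, $p$ is supported on them.

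For item 2, the minimizers form a compact set, so choose one that minimizes $\sum_{\dv}p(\dv)|\dv|^2$. Suppose two mixes in its support are congruent modulo 2. Move equal masses from both to their midpoint, which is also a mix. By the AM--GM inequality $P$ does not increase, so $x$ stays feasible. But $\sum_{\dv}p(\dv)|\dv|^2$ strictly decreases, a contradiction. The mixes fall into at most $2^{s-1}$ congruence classes.
\end{proof}

\section{Optimality among all assignment rules}

We now drop the requirement that competing policies be asymptotically independent. Let $x$ be the equilibrium of an index rule that satisfies~\eqref{eq:index}. For every profile $y$ with $N(y)<\infty$, we have
\begin{equation}\label{eq:gap}
N(y)=N(x)+G_w(y)+\lambda R(y),
\end{equation}
where
\[
R(y)\equiv\int_0^\infty\Bigl(P(y[t])-P(x[t])-\nabla P(x[t])\cdot(y[t]-x[t])\Bigr)dt .
\]
To see this, multiply~\eqref{eq:incr} by $q_i(y_{i,m}-x_{i,m})$ and sum:
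\[
\sum_{i,\,m\ge1}c_i\Delta_{i,m-1}(y_{i,m}-x_{i,m})=N(y)-N(x)+\lambda\int_0^\infty\nabla P(x[t])\cdot(y[t]-x[t])\,dt .
\]
Then substitute into~\eqref{eq:G}, and note that $G_w(x)=0$ by~\eqref{eq:regret}.

\subsection{Convex querying rules}

\begin{theorem}\label{thm:convex}
Let $p$ be a stabilizable convex querying rule, for example a stabilizable rule in $\iid$ or $\src$. Then the optimization problem for $\{p\}$ is convex, and the following hold.
\begin{enumerate}
\item For every $k$ and every assignment rule, $\E[T]\ge T^*(p)$. Thus the index rule of Theorem~\ref{thm:main} is asymptotically optimal among all assignment rules.
\item Any index rule that satisfies~\eqref{eq:index} at its own equilibrium has $\E[T]\to T^*(p)$.
\item Let $T_L$ be the value of the convex program in $sL$ variables that keeps only the levels up to $L$ and the constraints in $\mathcal N_L$. With $\rho_i$ as in Theorem~\ref{thm:main},
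\[
0\le T^*(p)-T_L\le\frac{\lambda d\,T^*(p)}{L}\sum_i\frac1{c_i(1-\rho_i)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Each $g_{\nv}$ is concave, so the problem is convex. For item 1, suppose $\E[T]<\infty$ and let $X$ have a steady-state law. By Lemma~\ref{lem:necessary} and Jensen's inequality, the profile $\E[X]$ is feasible, and $N(\E[X])\le\lambda\E[T]$.

For item 2, convexity gives $R\ge0$, and every feasible $y$ with $N(y)<\infty$ has $G_w(y)\ge0$. By~\eqref{eq:gap}, the equilibrium is a minimizer. Now apply Theorem~\ref{thm:analysis}.

For item 3, truncating a minimizer shows that $T_L\le T^*(p)$. Let $y$ solve the truncated program, and extend it by zeros. Comparing $\nv$ with the vector in which every $n_i\ge L$ is replaced by $\infty$ gives $g_{\nv}(y)\ge-\lambda d\sum_{i:n_i=L}y_{i,L}$. Hence $G_w(y)\ge-\lambda d\sum_i\Delta_{i,L}y_{i,L}$ for the optimal index $w$. Also, $y_{i,L}\le N(y)/(q_iL)\le\lambda T^*(p)/(q_iL)$. The claim follows from~\eqref{eq:gap} and item 4 of Theorem~\ref{thm:main}.
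\end{proof}

\subsection{A querying rule for which periodic assignment is better}

Convexity cannot be removed from item 1 of Theorem~\ref{thm:convex}, even in the limit and even within $\ind$. In the following example one probe always goes to a slow server, and the other goes to a fast server with probability $3/4$.

\begin{theorem}\label{thm:periodic}
Let $s=d=2$, $q_1=q_2=1/2$, $\mu_2=1$, and $P(z)=(3z_1z_2+z_2^2)/4$. For every sufficiently small $\lambda$, there are a speed $\mu_1$ and an assignment rule, periodic in time and not depending on $k$, such that $\limsup_k\E[T]<T^*(p)$.
\end{theorem}

\begin{proof}
Write $\mu=\mu_1$ and restrict it to $J=[2-\sqrt\lambda,\,2+\sqrt\lambda]$. Asymptotic notation refers to $\lambda\to0$ and is uniform in $\mu\in J$. The querying rule is stabilizable for small $\lambda$. We find a speed at which the optimal index rule randomizes a tie, and then make the randomization oscillate.

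\smallskip\noindent\textbf{Light-traffic estimates.} Each server is queried at rate at most $5\lambda/2$, so every equilibrium $y$ satisfies
\begin{equation}\label{eq:geo}
y_{i,n}\le(3\lambda)^n .
\end{equation}
By item 4 of Theorem~\ref{thm:main}, the index of any minimizer is $w_{i,n}=(1+O(\lambda))(n+1)/\mu_i$. Up to $o(1)$, therefore, $w_{1,0}=\frac12$, $w_{1,1}=w_{2,0}=1$, $w_{1,2}=\frac32$, and $w_{1,3}=w_{2,1}=2$.

Consider a rule that minimizes such an index, and let $\theta$ be the probability that it prefers type $(1,1)$ to type $(2,0)$. At a profile $y$ satisfying~\eqref{eq:geo}, the drifts $\dot y_{i,n}=b_{i,n}(y)/q_i$ are
\begin{align*}
\dot y_{1,1}&=\tfrac32\lambda-\mu y_{1,1}+O(\lambda^2),&
\dot y_{1,2}&=\tfrac32\lambda\theta y_{1,1}-\mu y_{1,2}+O(\lambda^3),\\
\dot y_{2,2}&=-y_{2,2}+O(\lambda^3),&
\dot y_{2,1}&=\tfrac12\lambda+\tfrac32\lambda(1-\theta)y_{1,1}-y_{2,1}+y_{2,2}+O(\lambda^3).
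\end{align*}
Take an equilibrium, or more generally a solution that satisfies~\eqref{eq:geo} at all real times. The left column gives $y_{1,1}=3\lambda/(2\mu)+O(\lambda^2)$ and $y_{2,2}=O(\lambda^3)$. With $\kappa\equiv9\lambda^2/8$, the right column becomes
\begin{equation}\label{eq:ode}
\dot y_{1,2}=\kappa\theta-2y_{1,2}+o(\lambda^2),\qquad
\dot y_{2,1}=\tfrac12\lambda+\kappa(1-\theta)-y_{2,1}+o(\lambda^2).
\end{equation}

Let $x$ be a minimizer with index $w$, and let $y$ be a value of such a solution at the same $\mu$. Put $u=y_{1,2}-x_{1,2}$ and $v=y_{2,1}-x_{2,1}$. These and $y_{1,1}-x_{1,1}$ are $O(\lambda^2)$, and the remaining coordinates of $y-x$ have $\ell^1$ norm $O(\lambda^3)$. Since $P$ is a quadratic form, $R(y)=\int_0^\infty P(y[t]-x[t])\,dt$.

The integrand vanishes for $t<w_{2,0}$, and the range $t\ge w_{2,1}$ contributes $o(\lambda^4)$. The range in between has length $1+o(1)$, and there the second coordinate of $y[t]-x[t]$ is $v$. The first coordinate is $u$ on a part of length $\frac12+o(1)$, and its integral over the rest is $o(\lambda^2)$. Hence
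\begin{equation}\label{eq:R}
R(y)=\tfrac18(3uv+2v^2)+o(\lambda^4).
\end{equation}

\smallskip\noindent\textbf{A speed with a randomized tie.} Let $x$ and $y$ be minimizers at the same $\mu$, with preference probabilities $\theta$ and $\theta'$. By~\eqref{eq:ode}, $u=\kappa(\theta'-\theta)/2$ and $v=-\kappa(\theta'-\theta)$, up to $o(\lambda^2)$. So $R(y)=\kappa^2(\theta'-\theta)^2/16+o(\lambda^4)$. But~\eqref{eq:gap} gives $R(y)\le0$. Therefore
\begin{equation}\label{eq:nojump}
\theta'-\theta=o(1).
\end{equation}

Next, $T^*(p)$ is continuous in $\mu\in J$. Indeed, let $x$ be a minimizer at $\mu$, let $\mu'\in J$, and put $h=2|\mu'-\mu|$. Add $h2^{-n}$ to each $x_{i,n}$ with $n\ge1$, and change the speed to $\mu'$. By~\eqref{eq:geo}, $g_{\nv}$ increases by at least $h(\frac14-\frac18-2\lambda)\sum_i2^{-n_i}\ge0$. The new profile is thus feasible at $\mu'$, and $N$ has increased by $h$.

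By continuity and compactness, the set of $\mu\in J$ having a minimizer with $x_{1,2}\le\kappa/4$ is closed. So is the set having a minimizer with $x_{1,2}\ge\kappa/4$. Together they cover $J$. At the left endpoint $w_{1,1}>w_{2,0}$, so $\theta=0$. At the right endpoint $w_{1,1}<w_{2,0}$, so $\theta=1$. Since $x_{1,2}=\kappa\theta/2+o(\lambda^2)$, both sets are nonempty, and hence they intersect.

Fix $\mu$ in the intersection. By~\eqref{eq:nojump}, it has a minimizer $x$ with preference probability $\theta^*=\frac12+o(1)$. In particular, $w_{1,1}=w_{2,0}$.

\smallskip\noindent\textbf{The periodic rule.} Keep the index $w$, but at time $\tau$ break this tie with probability $\theta(\tau)=\theta^*+\frac14\sin2\tau$. Let $X$ be the periodic regime given by Lemma~\ref{lem:stable}, observed at a uniformly random phase.

Give a server of type $(i,n)$ the weight $k^{-1}\sum_{m<n}w_{i,m}$. The winner always has least index, so the total weight has drift $-G_w(X)$. Its mean is finite and periodic, so $\E[G_w(X)]=0$. By~\eqref{eq:gap},
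\[
\E[T]=T^*(p)+\E[R(X)].
\]

Each queue is dominated by an M/M/1 queue that receives a copy of every job whose query contains that server. Two such queues share arrivals at rate $O(1/k)$, so they become independent as $k\to\infty$. Hence each coordinate of $X$ satisfies~\eqref{eq:geo} up to an error that vanishes in mean square. Moreover, $X$ follows the drift equations above up to martingale terms with variance $O(1/k)$ per unit time.

Variation of constants therefore gives the light-traffic estimates for $X$, up to errors that vanish in mean square as $k\to\infty$. In particular, \eqref{eq:ode} gives
\[
u=\frac{\kappa}{16}(\sin2\tau-\cos2\tau)+o(\lambda^2),\qquad
v=-\frac{\kappa}{20}(\sin2\tau-2\cos2\tau)+o(\lambda^2).
\]
Up to $o(\lambda^4)$, the averages of $uv$ and $v^2$ over a period are $-3\kappa^2/640$ and $\kappa^2/160$. Lemma~\ref{lem:stable} controls the contribution of high levels to $R$ uniformly in $k$. So~\eqref{eq:R} yields
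\[
\limsup_{k\to\infty}\E[T]\le T^*(p)-\frac{\kappa^2}{5120}+o(\lambda^4),
\]
which is less than $T^*(p)$ for small $\lambda$.
\end{proof}

\section{Conclusion}

For exponential job sizes and many servers, the best way to use $d$ i.i.d.\ probes is to compare one number per queried server. That number is the job's expected delay plus the congestion charge in~\eqref{eq:index}, and a convex program gives the resulting mean response time. For general static symmetric querying, an index of the same form is optimal among asymptotically independent policies, and it also identifies the mixes worth querying.

Several questions remain. The gain in Theorem~\ref{thm:periodic} is very small, and it occurs under a querying rule that we fixed in advance. We do not know whether time-varying assignment can beat $T^*(\gen)$. We also have no efficient algorithm for the nonconvex joint problem when there are many classes. Finally, the constraints of our program have analogues for general job sizes, but the monotonicity used in Theorem~\ref{thm:analysis} need not carry over. Attaining the corresponding bound may then require a dispatcher with memory.

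\end{document}
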